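# Query Efficient Function Learning from Slices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of approximating an unknown function $f(x_1,\dots,x_d)$ by a member of a finite family $\mathcal F$ using *slice queries*, which fix some arguments and reveal $f$ as a function of the others. Matrix-vector products are slices of a bilinear form. For them, Amsel et al. (2025) showed that about $\sqrt{\log|\mathcal F|}$ queries do the work of $\log|\mathcal F|$ scalar measurements.

We determine the general law behind this square root. For arbitrary bounded functions, any menu of allowed slices, and jointly Gaussian arguments with any nonsingular covariance, the worst-case query complexity at constant accuracy is
$$(\log|\mathcal F|)^{1-\kappa+o(1)}.$$
Here $\kappa$ is the best spectral gap of a Gibbs sampler that moves along the allowed slices. For rows and columns whose indices have correlation $\rho$, the exponent is $(1+\rho)/2$. The upper bound is agnostic, non-adaptive and independent of dimension. The lower bound holds for adaptive algorithms, even when $f\in\mathcal F$.

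The main tool is an inequality of Brascamp–Lieb type for description length: if typical slices of a random function can be approximated with $r$ bits, then the whole function can be approximated with $r^{1/\kappa+o(1)}$ bits.

## 1 Introduction

How much more does a row of a table tell us than one of its entries? Let $f$ be an unknown function of $d$ vector arguments $x=(x_1,\dots,x_d)$. For $S\subseteq[d]$, an *$S$-query* has the form
$$x_{S^c}\ \to\ f(\,\cdot\,,x_{S^c}).$$
It fixes the arguments outside $S$ and returns the resulting function of those in $S$. An *access pattern* is a nonempty collection $\mathcal E$ of sets $S$ for which such queries are allowed.

When $f(x_1,x_2)=x_1^{\mathsf T}Ax_2$ and $\mathcal E=\{\{1\},\{2\}\}$, these queries are the products $Ax_2$ and $A^{\mathsf T}x_1$. For a kernel, they are rows and columns. For a multilinear form, they are tensor contractions.

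### 1.1 Function Approximation

We measure error under a known distribution $\mu$ on the inputs. The target need not belong to the hypothesis class.

**Problem 1.** Given a finite family $\mathcal F$ of functions into $[0,1]$, and slice queries to an unknown $f$ into $[0,1]$, find $\tilde h\in\mathcal F$ with
$$\mathbb E\,\|f-\tilde h\|_{L^2(\mu)}^2\le\min_{h\in\mathcal F}\|f-h\|_{L^2(\mu)}^2+\epsilon .$$

For Boolean functions, this is agnostic classification. Point evaluations solve it with $O(\log|\mathcal F|/\epsilon^2)$ queries.

Amsel et al. (2025) discovered that slices do much better for matrices. They obtain a constant factor Frobenius norm approximation from any finite matrix family with $\tilde O(\sqrt{\log|\mathcal F|})$ products with $A$ and $A^{\mathsf T}$. They also prove that this is nearly tight, and that products on one side give no improvement. They ask what multidimensional responses can achieve in general.

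**Beyond Matrices.** Their setting has two special features. The target is bilinear, and the Frobenius norm is its $L^2$ norm under *independent* Gaussian arguments. Dependent arguments arise when, for example, a kernel matters only near its diagonal, or $x_2$ is the state that follows $x_1$ in a dynamical system.

Dependence changes the problem. If $x_1=x_2$ almost surely, a row contains only one relevant entry. In high dimensions, even a small correlation per coordinate makes $\mu$ nearly singular to the product of its marginals, so reweighting does not reduce to the independent case. This leads to our question:

*For arbitrary functions, how do the access pattern and the dependence among the arguments determine the number of queries needed?*

### 1.2 Our Contributions

We answer this question, up to lower order terms in the exponent, for Gaussian inputs. Let $\mu=\mathcal N(0,\Sigma)$ with $\Sigma\succ0$. Let $\Sigma_S=\operatorname{Cov}(x\mid x_{S^c})$ be the covariance of $x$ within an $S$-slice. Define
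$$\kappa=\max\Big\{\lambda:\ \sum_{S\in\mathcal E}p_S\Sigma_S\succeq\lambda\Sigma\ \text{ for some probability vector }p\Big\}.\tag{1}$$

This number lies in $[0,1]$ and is the value of a semidefinite program. It is also the largest spectral gap of a Gibbs sampler that picks $S\sim p$ and resamples $x_S$, because the slowest mode of a Gaussian Gibbs sampler is linear (see Amit, 1996).

Let $B$ be the block diagonal part of $\Sigma$, with one block per argument. Our constants depend on a number $\beta\in(0,1]$ such that $\Sigma\succeq\beta B$. They do not depend on the dimensions of the arguments.

**Upper Bound.** Our main result is proved in Section 2.

**Theorem 1 (Finite Family Upper Bound).** *For every $\eta\in(0,1)$ there is a constant $C=C(d,\beta,\eta)$ such that, for every access pattern, every finite $\mathcal F$ with $|\math'F|\ge2$, and every $\epsilon\in(0,1)$, Problem 1 can be solved with*
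$$C\,\epsilon^{-8}\,(\log|\mathcal F|)^{1-\kappa+\eta}$$
*queries. The queries are the allowed slices through independent random points from $\mu$. They also yield estimates $\theta_h$ with $\mathbb E\max_{h\in\mathcal F}|\theta_h-\langle f,h\rangle|\le\epsilon$.*

**Lower Bound.** The exponent is optimal for *every* covariance and access pattern. Write $\mu^{\otimes t}$ for the law of $t$ independent copies of $x$, with all copies of $x_j$ grouped into the $j$-th argument. This raises the dimension and leaves $\kappa$ and $\beta$ unchanged. In Section 4 we prove:

**Theorem 2 (Finite Family Lower Bound).** *Fix $\Sigma$, $\mathcal E$ and $0<\eta<1-\kappa$. For every large enough $k$, there are an integer $t$ and a family $\mathcal F$ of $2^k$ Boolean functions with the following property. Every adaptive, randomized algorithm making at most $k^{1-\kappa-\eta}$ queries has expected squared error at least $1/5$ under $\mu^{\otimes t}$ for some $f\in\mathcal F$. This holds even if the output may lie outside $\mathcal F$.*

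Evaluating (1) gives the following exponents. Correlation $\rho\in[0,1)$ means that each $x_j\sim\mathcal N(0,I)$ and that $\operatorname{Cov}(x_i,x_j)=\rho I$ for $i\ne j$.

| Queries | Arguments | Exponent $1-\kappa$ |
|---|---|---|
| rows only | any | $1$ |
| rows and columns | independent | $1/2$ |
| rows and columns | correlation $\rho$ | $(1+\rho)/2$ |
| fix any one of $d$ arguments | correlation $\rho$ | $(1+(d-1)\rho)/d$ |
| free any one of $d$ arguments | correlation $\rho$ | $1-\frac{1-\rho}{d(1+(d-2)\rho)}$ |
| any pattern $\mathcal E$ | independent | $1-1/(\text{fractional cover number of }\mathcal E)$ |

The first two lines are the exponents found by Amsel et al. (2025). In particular, their square root does not depend on linearity.

**Beyond Finite Families and Gaussians.** Section 3 extends the upper bound to classes of finite VC dimension and to all product distributions. It also gives a polynomial saving for the powers of any full-support distribution on a finite product alphabet.

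**Scope.** These are query bounds. The decoding rule comes from a minimax argument, and we do not bound its running time. For matrices, the result of Amsel et al. (2025) has relative error and smaller lower order factors than ours.

### 1.3 Additional Related Work

**Matrices and Tensors.** The closest work is Amsel et al. (2025), whose updated version also reports a $(1+\epsilon)$ approximation. We borrow their central dichotomy: a query either eliminates many hypotheses, or its answer is nearly predictable. Later work treats fixed sparsity patterns (Musco and Ramesh, 2026) and one-sided access (Gallmeier and Otto, 2026; Halikias et al., 2026). Cross approximation uses rows, columns and fibers for specific low-rank families (Goreinov et al., 1997; Oseledets and Tyrtyshnikov, 2010).

**Learning on Product Spaces.** Higher-arity PAC theory asks which classes are learnable from grids or slices under product measures (Coregliano and Malliaris, 2024; Chernikov and Towsner, 2025). Extending information one axis at a time appears in tensor code decoding (Gopalan et al., 2011) and in recent work on learning DNFs (arXiv:2612.45248). We know of no earlier bound sublinear in $\log|\mathcal F|$ for general nonlinear families with dependent high-dimensional arguments.

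**Entropy Inequalities.** The number $\kappa$ also governs Gaussian Brascamp–Lieb and entropy factorization inequalities (Carlen and Cordero-Erausquin, 2009; Caputo and Salez, 2024). Our schedules in Section 2.2 are inspired by heat flow proofs of those inequalities (Carlen et al., 2004), and our induction resembles the analysis of database joins by Ngo et al. (2013). Those inequalities concern the entropy of a *point*. We need one for the description length of a *function*.

### 1.4 Notation

Inputs lie in $\mathbb R^n$, whose coordinates are divided into $d$ blocks. All functions are Borel, and norms and inner products of functions are in $L^2(\mu)$ unless stated otherwise. Logarithms are natural, $I(\cdot\,;\cdot)$ is mutual information, and $\preceq$ is the semidefinite order. Gaussians may be degenerate. Minimizers that depend on a parameter are chosen measurably.

Let $B_j$ be the $j$-th diagonal block of $\Sigma$, padded with zeros. Then $B=\sum_jB_j$ and $\beta B\preceq\Sigma\preceq dB$. Since $v^{\mathsf T}\Sigma_Sv=\min\{u^{\mathsf T}\Sigma u:u_S=v_S\}$, we have
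$$0\preceq P\preceq\lambda\Sigma\ \text{ and }P\text{ is supported on the blocks in }S\quad\Longrightarrow\quad P\preceq\lambda\Sigma_S.\tag{2}$$

## 2 Finite Family Function Approximation

If the sets in $\mathcal E$ do not cover $[d]$, then $\kappa=0$, and Theorem 1 follows from Hoeffding's inequality. So assume that they do. Choosing one set for each argument, with equal weights, and using (2) gives $\kappa\ge\beta/d^2$.

### 2.1 Proof Overview

Suppose that $f$ is random and that $K$ nats of advice would help us predict it. After $q$ random queries, a new slice reveals only about $r=K/q$ nats about the advice. The prediction based on the advice is therefore simple on typical slices. If this forces it to have a global description of length $r^{1/\kappa}$, we can replace the advice by that description. The new advice is shorter once $q\gg K^{1-\kappa}$, and repeating the exchange eliminates it.

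The main work is the passage from slices to the whole function. We write $x$ as a sum of small independent Gaussian steps. Fixing the first step gives a narrower Gaussian, which we call a child. After $t$ random children have been described, the chain rule shows that a slice shortened by that step is $t$ times cheaper to describe. If these savings make the $t$-th child cost $1/t$ as much as the first, then the total cost stays small.

Dependent arguments require two more ideas. First, steps with the same covariance are interchangeable, so a slice can be shortened several times using children of one type. Second, the inequality in (1) is generally not an equality, so steps along slices need not sum to $\Sigma$. We correct this with auxiliary steps, paid for with a weak bound on the complexity of the whole function. The resulting inequality improves that weak bound, and we iterate it.

### 2.2 From Slices to the Whole Function

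Fix finitely many functions $h_j:\mathbb R^n\to[0,1]$ and a random index $J$. For a probability measure $\nu$, let $\operatorname{dist}_\nu(j,j')=\int|h_j-h_{j'}|\,d\nu$. For $s>0$, define the rate–distortion functional
$$\Phi(\nu,s)=\min_G\Big\{\mathbb E\operatorname{dist}_\nu(J,G)+\frac{I(J;G)}{s}\Big\}.$$
The minimum is over random indices $G$ jointly distributed with $J$. A small value means that $s$ nats describe $h_J$ well under $\nu$.

For side information $Y$, let $\Phi(\nu,s\mid Y)$ be the same quantity for the law of $J$ given $Y$, averaged over $Y$. For $0\preceq Q\preceq\Gamma$, put
$$\Psi_{c,\Gamma}(Q,s\mid Y)=\mathbb E_{u\sim\mathcal N(c,\Gamma-Q)}\,\Phi(\mathcal N(u,Q),s\mid Y).$$
This measures a random piece of $\mathcal N(c,\Gamma)$ with covariance $Q$. In particular, $\Psi_{0,\Sigma}(\Sigma_S,s)$ measures a random $S$-slice. Since Gaussian covariances add,
$$\mathbb E_{c'\sim\mathcal N(c,\Gamma-\Gamma')}\Psi_{c',\Gamma'}(Q,s\mid Y)=\Psi_{c,\Gamma}(Q,s\mid Y)\qquad\text{for }Q\preceq\Gamma'\preceq\Gamma.\tag{3}$$

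**Theorem 3 (Local-to-Global Inequality).** *For every $\eta>0$ there is $C=C(d,\beta,\eta)$ such that, for every such random function and every $r\ge1$,*
$$\Phi(\mu,r^{1/\kappa+\eta})\le C\sum_{S\in\mathcal E}\Psi_{0,\Sigma}(\Sigma_S,r).$$

In the next three lemmas, $\Psi$ means $\Psi_{c,\Gamma}$.

**Lemma 1.**

*(a) Adding side information does not increase $\Phi$ or $\Psi$.*

*(b) For $\lambda\ge1$, $\Phi(\nu,\lambda s)\le\Phi(\nu,s)\le\lambda\Phi(\nu,\lambda s)$.*

*(c) If $0\preceq Q'\preceq Q\preceq\Gamma$, then $\Psi(Q',s)\le\Psi(Q,s)$.*

*(d) If $s\le1$ and $J'$ is an independent copy of $J$, then $\mathbb E\operatorname{dist}_{\mathcal N(c,\Gamma)}(J,J')\le4\Psi(Q,s)$.*

*Proof.* For (a), generate the optimal $G$ from $J$ without looking at the new information $Y$. Then $I(J;G\mid Y)\le I(J;G)$. Part (b) follows from the definition. For (c), use the optimal $G$ for $\mathcal N(u,Q)$ on each of its pieces, and note that $\operatorname{dist}_\nu$ is linear in $\nu$.

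For (d), let $P$ be the law of an optimal pair $(J,G)$ for $\nu$, and let $P'$ be the product of its marginals. Pointwise, $P'\le2P+2(\sqrt P-\sqrt{P'})^2$. Also $\sum(\sqrt P-\sqrt{P'})^2\le I(J;G)$. Distances are at most $1$, so the triangle inequality gives
$$\mathbb E\operatorname{dist}_\nu(J,J')\le2\,\mathbb E_{P'}\operatorname{dist}_\nu\le4\,\mathbb E_P\operatorname{dist}_\nu+4I(J;G)\le4\Phi(\nu,s).$$
Now average over the pieces $\nu=\mathcal N(u,Q)$. ∎

The next lemma says that describing $t$ children makes every suitably shortened piece $t$ times cheaper.

**Lemma 2.** *Let $0\preceq\Delta\preceq\Gamma$, let $\sigma>0$, and let $t$ be a positive integer. Put $\alpha=\Psi(\Gamma-\Delta,\sigma\mid Y)$. There is side information $Y'$ with $I(J;Y'\mid Y)\le t\sigma\alpha$ such that, simultaneously for all $\Delta\preceq Q\preceq\Gamma$ and $s>0$,*
$$\Psi(Q-\Delta,s/t\mid Y,Y')\le2\Psi(Q,s\mid Y)+\alpha.$$

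*Proof.* By conditioning on $Y$ and then averaging, we may omit it.

Draw $z_1,\dots,z_t\sim\mathcal N(0,\Delta)$ independently of each other and of $J$. Generate $G_a$ optimally for $\Phi(\mathcal N(c+z_a,\Gamma-\Delta),\sigma)$, so that the pairs $Y'_a=(z_a,G_a)$ are i.i.d. given $J$. Let $Y'=(Y_1',\dots,Y_t')$. Then
$$I(J;Y')\le t\,I(J;G_1\mid z_1)\le t\sigma\alpha.$$

Fix $Q$, $s$ and a center $u$. Let $W$ be optimal for $\Phi(\mathcal N(u,Q),s)$, and conditionally independent of $Y'$ given $J$. By the chain rule and data processing,
$$\sum_{a=1}^tI(W;Y'_a\mid Y'_{<a})=I(W;Y')\le I(W;J).$$
So for some $a$, with $V=(Y'_{<a},z_a)$, we have $I(W;G_a\mid V)\le I(W;J)/t$.

Using fresh randomness, draw $G'$ from the conditional law of $G_a$ given $(W,V)$. Then $(W,V,G')$ and $(W,V,G_a)$ have the same law, and
$$I(J;G'\mid V)\le I(W;G'\mid V)\le I(W;J)/t.$$
With distances measured under $\mathcal N(u+z_a,Q-\Delta)$,
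$$\mathbb E\operatorname{dist}(J,G')\le\mathbb E\operatorname{dist}(J,W)+\mathbb E\operatorname{dist}(W,G_a)\le2\,\mathbb E\operatorname{dist}(J,W)+\mathbb E\operatorname{dist}(J,G_a).$$

The vector $z_a$ is independent of $(J,W,Y'_{<a})$, and the law of $(J,z_a,G_a)$ does not depend on $a$. Using Lemma 1(a) to replace $Y'_{<a}$ by $Y'$, we obtain
$$\mathbb E_{z\sim\mathcal N(0,\Delta)}\Phi(\mathcal N(u+z,Q-\Delta),s/t\mid Y')\le2\Phi(\mathcal N(u,Q),s)+\mathbb E\operatorname{dist}_{\mathcal N(u+z_1,Q-\Delta)}(J,G_1).$$
Average over $u\sim\mathcal N(c,\Gamma-Q)$. The last term becomes $\mathbb E\operatorname{dist}_{\mathcal N(c+z_1,\Gamma-\Delta)}(J,G_1)\le\alpha$. ∎

**Definition 1 (Schedule).** Let $1\le L\le M$ be integers. A *schedule* with $M$ tracks and weight $L$ consists of steps $\Delta_1,\dots,\Delta_N\succeq0$ and multiplicities $w_{ij}\in\{0,\dots,L\}$ for $i\in[M]$ and $j\in[N]$, satisfying:

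- **Cover:** $\sum_iw_{ij}\ge L$ for every $j$.
- **Fit:** $\sum_{j'\ge j}w_{ij'}\Delta_{j'}\preceq\sum_{j'\ge j}\Delta_{j'}$ for every $i$ and $j$.

Its total is $\Gamma=\sum_j\Delta_j$. The total of track $i$ is $Q_i=\sum_jw_{ij}\Delta_j$.

**Lemma 3.** *For any schedule, any center $c$, integers $b\ge2$ and $U\ge1$, and numbers $0<s_i\le b^U$,*
$$\Phi\Big(\mathcal N(c,\Gamma),\ b^N\prod_is_i^{1/L}\Big)\le C(N,M,U)\sum_i\Psi(Q_i,s_i).$$

*Proof.* Put $\sigma=b^N\prod_is_i^{1/L}$ and $A=\sum_i\Psi(Q_i,s_i)$. Here $\lesssim$ hides factors depending only on $N$, $M$ and $U$. We induct on $N$, proving the statement for all centers and all laws of $J$.

If $N=0$, all measures involved are the point mass at $c$. If some $s_i\le1$, take $G=J'$ and use Lemma 1(d). Otherwise $\sigma\ge\min_is_i$ because $M\ge L$, and Lemma 1(b) applies.

Let $N\ge1$. Write $\Delta=\Delta_1$, $w_i=w_{i1}$ and $Q_i'=Q_i-w_i\Delta$. For $e=0,\dots,U$, we construct side information $Y_e$ such that
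$$I(J;Y_e)\lesssim\sigma A,\qquad\sum_i\Psi(Q_i',s_ib^{-ew_i}\mid Y_e)\lesssim A.\tag{4}$$
For $e=0$, take no side information and use Lemma 1(c).

Suppose that (4) holds for $e$. The steps $\Delta_2,\dots,\Delta_N$ form a schedule with total $\Gamma-\Delta$ and track totals $Q_i'$. Apply the induction hypothesis to it, with the numbers $s_ib^{-ew_i}$, for each center and each value of $Y_e$. The cover condition gives
$$b^{N-1}\prod_i(s_ib^{-ew_i})^{1/L}\le\sigma b^{-e-1}.$$
Averaging with (3) and using Lemma 1(b),
$$\alpha:=\Psi(\Gamma-\Delta,\sigma b^{-e-1}\mid Y_e)\lesssim A.$$

Now apply Lemma 2 a total of $L$ times. Each time, use the same $\Gamma$ and $\Delta$, the parameter $\sigma b^{-e-1}$, and $t=b^{e+1}$, and keep all earlier side information. Let $Y_{e+1}$ be the result.

By Lemma 1(a), each application adds at most $\sigma\alpha$ nats. For each $i$, the first $w_i$ applications take $(Q_i,s_i)$ to $(Q_i',s_i/t^{w_i})$, and the remaining ones do no harm. Starting from $\Psi(Q_i,s_i\mid Y_e)\le A$, we get
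$$\Psi(Q_i',s_ib^{-(e+1)w_i}\mid Y_{e+1})\le2^L(A+\alpha).$$
This proves (4) for $e+1$.

Finally, some track has $w_i\ge1$, so $s_ib^{-Uw_i}\le1$. Let $J'$ be a conditionally independent copy of $J$ given $Y_U$. Lemma 1(d), applied conditionally, gives $\mathbb E\operatorname{dist}_{\mathcal N(c,\Gamma)}(J,J')\lesssim A$. Also $I(J;J')\le I(J;Y_U)\lesssim\sigma A$. Take $G=J'$ in the definition of $\Phi$. ∎

We use the lemma in the following form. Let $N\ge1$, $\tau\in(0,1]$ and $1\le s_i\le K$. Choose $b=\lceil K^{\tau/N}\rceil+1$ and $U=\lceil N/\tau\rceil$. Then $b^N\le3^NK^\tau$, so Lemma 1(b) gives
$$\Phi\Big(\mathcal N(c,\Gamma),\ K^\tau\prod_is_i^{1/L}\Big)\le C(N,M,\tau)\sum_i\Psi(Q_i,s_i).\tag{5}$$

It remains to build a schedule from the spectral gap.

**Lemma 4.** *Let $0<\tau<\kappa$. There are integers $1\le\ell<m$ with $\ell/m\ge\kappa-\tau$, sets $S_1,\dots,S_m\in\mathcal E$, and a schedule with total $\Sigma$, weight $m$ and $M=2m-\ell$ tracks, such that $Q_i\preceq\Sigma_{S_i}$ for $i\le m$. The numbers of steps and tracks are bounded in terms of $d$, $\beta$ and $\tau$.*

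*Proof.* Let $p$ attain (1), and put $m_0=\lceil(2^d+2)/\tau\rceil$. List each $S\in\mathcal E$ exactly $\lceil m_0p_S\rceil$ times to obtain $S_1,\dots,S_m$. Then $m_0\le m\le m_0+2^d$. With $\ell=\lfloor m_0\kappa\rfloor-1$, we have $\ell/m\ge\kappa-\tau$ and
$$\sum_{i\le m}\Sigma_{S_i}\succeq(\ell+1)\Sigma.\tag{6}$$
Testing (6) on a vector supported in one block shows that each argument lies in at least $\ell+1$ of these sets. In particular, $\ell<m$. For the auxiliary tracks $m<i\le M$, set $S_i=[d]$.

**Splitting the covariance.** Put $D_j=\beta B_j/(\ell+1)$, $D=\sum_jD_j$ and $R=\Sigma-D$. Then
$$\frac{\beta}{d(\ell+1)}\Sigma\preceq D\preceq\frac1{\ell+1}\Sigma.$$
For $i\le m$, let $R_i=\frac{\ell}{\ell+1}\Sigma_{S_i}$, so that $R_i\preceq R$. Together with (6), this gives $\ell R\preceq\sum_{i\le m}R_i\preceq mR$. For $i>m$, let
$$R_i=\frac1{m-\ell}\Big(mR-\sum_{i'\le m}R_{i'}\Big).$$
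Then $0\preceq R_i\preceq R$ for all $i$, and $\sum_{i\le M}R_i=mR$.

**The schedule.** Let $T=\lceil Md(\ell+1)/\beta\rceil$. There are two phases.

1. Run $T$ rounds. In each round, take one step $R_i/(mT)$ for each $i\in[M]$. This step has multiplicity $m$ on track $i$ and $0$ on all other tracks.
2. For each $j\in[d]$ and $i'\in[M]$, take one step $D_j/M$. It has multiplicity $1$ on each track $i\ne i'$ with $j\in S_i$, and $0$ on all other tracks.

The total is $R+D=\Sigma$. Cover is immediate in the first phase. In the second phase, each step has total multiplicity at least $(\ell+1)+(m-\ell)-1=m$.

Fit is immediate for suffixes within the second phase. Consider a suffix that starts in a round of the first phase which is followed by $v$ more rounds. Its total is at least $\frac vTR+D$. Its total on track $i$ is at most
$$\frac{v+1}{T}R_i+\Big(1-\frac1M\Big)D\ \preceq\ \frac vTR+\frac1T\Sigma+\Big(1-\frac1M\Big)D\ \preceq\ \frac vTR+D.$$
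So fit holds for these suffixes too.

Finally, for $i\le m$, (2) gives $Q_i\preceq R_i+\sum_{j\in S_i}D_j\preceq\Sigma_{S_i}$. ∎

*Proof of Theorem 3.* Put $A(r)=\sum_{S\in\mathcal E}\Psi_{0,\Sigma}(\Sigma_S,r)$, and let $\lesssim$ hide factors depending on $d$, $\beta$ and $\eta$. Call $a\ge1$ *admissible* if $\Phi(\mu,r^a)\lesssim A(r)$ for all $r\ge1$.

**A coarse exponent.** Consider the schedule of weight $1$ with steps $\beta B_1,\dots,\beta B_d$, each used once on its own track. Apply (5) with $\tau=1$ and average over centers using (3). This gives
$$\Psi_{0,\Sigma}(\beta B,r^{d+1})\lesssim\sum_j\Psi_{0,\Sigma}(\beta B_j,r)\lesssim A(r).$$
The last step uses $\beta B_j\preceq\Sigma_S$ for $j\in S$, and Lemma 1(c).

Let $T_0=\lceil d/\beta\rceil$, so that $\Sigma/T_0\preceq\beta B$. Apply (5) again, to $T_0$ steps equal to $\Sigma/T_0$, each on its own track, with all $s_i=r^{d+1}$. This shows that $(d+1)(T_0+1)$ is admissible.

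**Improving the exponent.** Suppose that $a$ is admissible, and let $\tau<\kappa/4$. Apply (5) to the schedule of Lemma 4, with $s_i=r$ for $i\le m$ and $s_i=K=r^a$ for $i>m$.

By Lemma 1(c), each of the first $m$ terms on the right is at most $A(r)$. Each auxiliary term is at most $\Phi(\mu,r^a)\lesssim A(r)$. Moreover,
$$K^\tau\prod_is_i^{1/m}=rK^{1-\ell/m+\tau}\le r^{1+a(1-\kappa+2\tau)}.$$
So $1+a(1-\kappa+2\tau)$ is admissible.

This map contracts toward $1/(\kappa-2\tau)$ with ratio at most $1-\kappa/2$. Since $\kappa\ge\beta/d^2$, we can choose $\tau$ and a number of iterations, both depending only on $d$, $\beta$ and $\eta$, that bring the exponent below $1/\kappa+\eta$. ∎

### 2.3 Replacing Advice by Queries

Fix $\delta\in(0,1)$. Let $\varphi_1,\varphi_2,\dots$ enumerate the polynomials with rational coefficients, clipped to $[0,1]$. For every probability measure $\nu$, they are dense in $L^1(\nu)$ among functions into $[0,1]$.

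An *observation* is $Z=(x,(y_S)_{S\in\mathcal E})$, generated as follows. Draw $x\sim\mu$, and let $\mu_{S,x}$ be the conditional law of the input given $x_{S^c}$. Then $y_S$ is the first index with
$$\|f-\varphi_{y_S}\|_{L^1(\mu_{S,x})}\le\delta.$$
An observation costs $|\mathcal E|\le2^d$ queries. Let $\mathcal D_t=(Z_1,\dots,Z_t)$ consist of $t$ observations at independent points.

In this subsection, $f$ is drawn from a finitely supported prior. *Advice at time $t$* is a finitely valued random variable $J$, generated from $(f,\mathcal D_t)$ and fresh randomness. Define
$$\operatorname{err}(t,K)=\inf\Big\{\mathbb E\big\|f-\mathbb E[f\mid J,\mathcal D_t]\big\|^2:\ I(f;J\mid\mathcal D_t)\le K\Big\}.$$
This lies in $[0,1]$ and is nonincreasing in $K$. It is also nonincreasing in $t$, because advice at time $t$ satisfies
$$I(f;J\mid\mathcal D_{t+1})=I(f;J\mid\mathcal D_t)-I(J;Z_{t+1}\mid\mathcal D_t).\tag{7}$$

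**Lemma 5.** *Let $a=1/\kappa+\eta$. There is $C_1=C_1(d,\beta,\eta)$ with the following property. Let $q$ be a positive integer, and put $r=K/(q\delta^3)$. Set $K'=r^a$ if $r>1$, and $K'=0$ otherwise. Then*
$$\operatorname{err}(t+q,K')\le\operatorname{err}(t,K)+C_1\delta.$$

*Proof.* Take advice $J$ with $I(f;J\mid\mathcal D_t)\le K$. By (7), some $t'\in[t,t+q)$ satisfies $I(J;Z_{t'+1}\mid\mathcal D_{t'})\le K/q$. Write $\mathcal D=\mathcal D_{t'}$.

For each value of $\mathcal D$, we apply Section 2.2 to the conditional law of $J$ and the functions $h_j=\mathbb E[f\mid J=j,\mathcal D]$. Set $h_j=0$ for indices of conditional probability zero.

**Slices are simple.** We use Maurey's sampling argument (Pisier, 1981). Fix $S\in\mathcal E$ and draw a fresh $x\sim\mu$. Draw $p=\lceil\delta^{-2}\rceil$ independent functions from the law of $f$ given $(J,\mathcal D)$. Let $\bar\varphi$ be the average of their approximations $\varphi_{y_S}$ at $x$. Then
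$$\mathbb E\|h_J-\bar\varphi\|_{L^1(\mu_{S,x})}\le\delta+p^{-1/2}\le2\delta.$$

Let $G$ index a function $h_j$ nearest to $\bar\varphi$ in this norm. Its expected distance from $h_J$ is at most $4\delta$. The $p$ responses are i.i.d. given $(J,\mathcal D,x)$, so
$$I(J;G\mid x,\mathcal D)\le p\,I(J;Z_{t'+1}\mid\mathcal D)\le pK/q\le2\delta r.$$
We may assume that $r>0$. The average of $\Psi_{0,\Sigma}(\Sigma_S,r)$ over $\mathcal D$ is therefore at most $6\delta$.

**Shortening the advice.** If $r>1$, Theorem 3 provides an index $J'$, generated from $(J,\mathcal D)$, with
$$\mathbb E\|h_J-h_{J'}\|_{L^1(\mu)}+I(J;J'\mid\mathcal D)/r^a\le C_1\delta.$$
We may assume that $C_1\delta\le1$, since otherwise the lemma is trivial. Thus $I(f;J'\mid\mathcal D)\le K'$.

If $r\le1$, let $J'$ be a conditionally independent copy of $J$ given $\mathcal D$. It carries no information about $f$ given $\mathcal D$, and Lemma 1(d) bounds the expected distance by $24\delta$. We take $C_1\ge24$.

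In both cases $\mathbb E[f\mid J,J',\mathcal D]=h_J$, so
$$\mathbb E\|f-h_{J'}\|^2=\mathbb E\|f-h_J\|^2+\mathbb E\|h_J-h_{J'}\|^2\le\mathbb E\big\|f-\mathbb E[f\mid J,\mathcal D_t]\big\|^2+C_1\delta.$$
The left side is at least $\operatorname{err}(t',K')\ge\operatorname{err}(t+q,K')$. Take the infimum over $J$. ∎

### 2.4 Proof of Theorem 1

Let $k=\log(2|\mathcal F|)\ge1$, $a=1/\kappa+\eta$ and $q=\lceil\delta^{-3}k^{1-1/a+\eta}\rceil$. For $K\le k$, Lemma 5 gives
$$K'\le K(K/k)^{a-1}k^{-a\eta}\le Kk^{-\eta}.$$
After $\lceil1/\eta\rceil$ applications, the advice has size at most $1$. One more application removes it. Since $1/a\ge\kappa-\eta$, there are a constant $C_2=C_2(d,\beta,\eta)$ and an integer $q_0\le C_2\delta^{-3}k^{1-\kappa+2\eta}$ such that, for every prior and every $t$,
$$\operatorname{err}(t+q_0,0)\le\operatorname{err}(t,k)+C_2\delta.\tag{8}$$

**Estimation under a prior.** The errors lie in $[0,1]$. So some multiple $t\le q_0/\delta$ of $q_0$ satisfies $\operatorname{err}(t,0)-\operatorname{err}(t+q_0,0)\le\delta$. By (8),
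$$\operatorname{err}(t,0)-\operatorname{err}(t,k)\le(C_2+1)\delta.$$

Let $\bar f=\mathbb E[f\mid\mathcal D_t]$. Let $J$ specify the $g\in\mathcal F\cup(-\mathcal F)$ that maximizes $\langle f-\bar f,g\rangle$. This advice has entropy at most $k$. By Cauchy–Schwarz and the orthogonality of conditional expectations,
$$\mathbb E\max_{h\in\mathcal F}|\langle f-\bar f,h\rangle|=\mathbb E\big\langle\mathbb E[f\mid J,\mathcal D_t]-\bar f,\,g\big\rangle\le\sqrt{(C_2+1)\delta}.$$

Set $\delta=\epsilon^2/(C_2+1)$ and $t_0=\lceil q_0/\delta\rceil=O(\epsilon^{-8}k^{1-\kappa+2\eta})$. For every finitely supported prior, some rule based on $\mathcal D_{t_0}$ then has expected maximum error at most $\epsilon$.

**One rule for all targets.** Let $\lambda$ be the product of $\mu$ on each observed point and counting measure on each observed index. For every target $f$, the law of $\mathcal D_{t_0}$ has a density $p_f$ with respect to this $\sigma$-finite measure.

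The rules $\theta$ with values in $[0,1]^{\mathcal F}$ form a convex, weak-star compact subset of $L^\infty(\lambda)^{\mathcal F}$. The risk
$$\mathcal R_f(\theta)=\int p_f\max_h|\theta_h-\langle f,h\rangle|\,d\lambda$$
is a supremum of weak-star continuous affine functions of $\theta$. It is therefore convex and lower semicontinuous.

Sion's (1958) minimax theorem allows exchanging minimum and maximum over two compact convex sets when the objective is convex and lower semicontinuous in the first variable, and linear and continuous in the second. Apply it to rules and to priors on a finite set of targets. It shows that every finite collection of the closed sets $\{\theta:\mathcal R_f(\theta)\le\epsilon\}$ has a common point. By compactness, a single rule belongs to all of them.

**Choosing the hypothesis.** Return the $\tilde h\in\mathcal F$ that minimizes $\|h\|^2-2\theta_h$. Its excess squared error is at most $4\max_h|\theta_h-\langle f,h\rangle|$. Replacing $\epsilon$ by $\epsilon/4$ and $\eta$ by $\eta/2$ completes the proof. ∎

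## 3 Bounds for Infinite Families and Other Distributions

**Corollary 1.**

*(a) If $\mathcal F$ has VC dimension or pseudodimension $V\ge1$, then Problem 1, with an infimum in place of the minimum, can be solved with $C\epsilon^{-8}(V\log(2/\epsilon))^{1-\kappa+\eta}$ queries.*

*(b) Theorem 1 and part (a) remain true for the law of $(\phi_1(x_1),\dots,\phi_d(x_d))$, where $x\sim\mathcal N(0,\Sigma)$ and the $\phi_j$ are any known Borel maps. In particular, they hold for every product distribution, with $\beta=1$ and $\kappa=\max_p\min_j\sum_{S\ni j}p_S$.*

*(c) Let $\mu_0$ have full support on a finite set $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_d$, and let $\mathcal E$ cover $[d]$. There are $c,C>0$ such that, for every $t$, Problem 1 under $\mu_0^{\otimes t}$ can be solved with $C\epsilon^{-8}(\log|\mathcal F|)^{1-c}$ queries.*

*Proof.* (a) Haussler (1995) shows that $\mathcal F$ has an $\epsilon$-cover in $L^1(\mu)$ of size at most $e(V+1)(2e/\epsilon)^V$. Passing to this cover raises the optimal squared error by at most $2\epsilon$. Apply Theorem 1 and rescale $\epsilon$.

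(b) An $S$-query to $f$ at $\phi(x)$ answers the $S$-query to $f\circ\phi$ at $x$. For the second statement, every Borel probability measure on a Euclidean space is an image of $\mathcal N(0,1)$.

(c) It suffices to represent $\mu_0$ as in (b), since taking powers preserves $\kappa$ and $\beta$. Let $x_j=g+\tau g_j$, where $g,g_1,\dots,g_d$ are independent standard normals and $\tau>0$.

For a distribution $\nu$ on $\mathcal A$, define $\psi_\nu:\mathbb R\to\mathcal A$ by labeling consecutive intervals with Gaussian masses $\nu(a)$, in a fixed order. Let $T(\nu)$ be the law of the vector whose $j$-th coordinate is the $j$-th coordinate of $\psi_\nu(x_j)$. The map $T$ is continuous.

A given interval endpoint separates $g$ from $x_j$ with probability at most $\tau$. Hence $\|T(\nu)-\nu\|_\infty\le d|\mathcal A|\tau$. For small $\tau$, the map $\nu\mapsto\mu_0+\nu-T(\nu)$ therefore sends the probability simplex to itself. By Brouwer's theorem it has a fixed point, and at that point $T(\nu)=\mu_0$. ∎

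## 4 Lower Bound

We divide most of the space into $k$ cells of equal measure and hide one bit in each. The cells are chosen so that *every* slice meets at most about $k^\kappa$ of them. Similar Gaussian partitions are used in nearest neighbor search (see Andoni et al., 2017).

*Proof of Theorem 2.* By minimax duality in (1), there is $H\succeq0$ with
$$\operatorname{tr}(H\Sigma)=1,\qquad\kappa_S:=\operatorname{tr}(H\Sigma_S)\le\kappa\quad\text{for all }S\in\mathcal E.$$

Take $t=kn$. View an input as $k$ matrices $X_1,\dots,X_k\in\mathbb R^{n\times n}$ whose columns are independent draws from $\mu$. Put
$$g_j=\operatorname{tr}(H^{1/2}X_j).$$
The $g_j$ are independent standard normals. Each has conditional variance $\kappa_S$ given the arguments outside $S$. So we can write
$$g_j=\sqrt{1-\kappa_S}\;u_j^S+\xi_j^S,$$
where $u_j^S$ is a standard normal linear function of the rows of $X_j$ outside $S$, and $\xi_j^S$ is independent of it.

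**The family.** Let $\theta=\sqrt{2(1-\kappa-\eta/3)\log k}$, and define the lists
$$\Lambda_S=\{j:u_j^S\ge\theta\}.$$
Each list $\Lambda_S$ is constant on $S$-slices. Call an input *good* if $g_j$ has a unique maximizer $w$ and, for all $S\in\mathcal E$,
$$w\in\Lambda_S\qquad\text{and}\qquad|\Lambda_S|\le k^{\kappa+2\eta/3}.$$
For $\sigma\in\{0,1\}^k$, let $f_\sigma$ equal $\sigma_w$ on good inputs and $0$ elsewhere. Let $\mathcal F=\{f_\sigma\}$.

**Most inputs are good.** The Gaussian tail bound gives
$$\mathbb E|\Lambda_S|\le ke^{-\theta^2/2}=k^{\kappa+\eta/3}.$$
By Markov's inequality, all lists are short enough with probability $1-o(1)$.

Next, $g_w/\sqrt{2\log k}\to1$ in probability. Given $g_1,\dots,g_k$, the variable $u_w^S$ is normal with mean $\sqrt{1-\kappa_S}\,g_w$ and variance $\kappa_S\le1$. Since $1-\kappa_S\ge1-\kappa$, it exceeds $\theta$ with probability $1-o(1)$.

So an input is good with probability $1-o(1)$. By symmetry, the good inputs with $w=j$ have measure $(1-o(1))/k$ for each $j$.

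**Queries reveal few bits.** Consider any $S$-slice. If its list is too long, then $f_\sigma$ vanishes on it. Otherwise, the restriction of $f_\sigma$ is determined by the at most $k^{\kappa+2\eta/3}$ bits $\sigma_j$ with $j\in\Lambda_S$.

Choose $\sigma$ uniformly at random, and give the algorithm these bits with each query. After $k^{1-\kappa-\eta}$ adaptive queries, it has seen at most $k^{1-\eta/3}$ bits. The remaining bits are still uniform. On their cells, any prediction has expected squared error at least $1/4$. The expected total error is therefore at least $1/4-o(1)$, which exceeds $1/5$ for large $k$. The same bound holds for some fixed $\sigma$. ∎

## 5 Open Problems

The first question is computational. Can the exponent $1-\kappa$ be attained in polynomial time, given an optimization oracle for $\mathcal F$?

Second, Corollary 1(c) does not determine the exponent for discrete inputs. The simplest open case is rows and columns indexed by $\rho$-correlated sign vectors. Is the exponent again $(1+\rho)/2$?

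Finally, we have not optimized the dependence on $\epsilon$, and our constant grows rapidly as $\eta\to0$. It would be interesting to know whether $(\log|\mathcal F|)^\eta$ can be replaced by a power of $\log\log|\mathcal F|$, as it can for matrices.

## References

- Y. Amit (1996). Convergence properties of the Gibbs sampler for perturbations of Gaussians. *Annals of Statistics*.
- N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco and D. Persson (2025). Query efficient structured matrix learning. arXiv:2507.19290.
- A. Andoni, T. Laarhoven, I. Razenshteyn and E. Waingarten (2017). Optimal hashing-based time-space trade-offs for approximate near neighbors. *SODA*.
- P. Caputo and J. Salez (2024). Entropy factorization via curvature. arXiv preprint.
- E. Carlen and D. Cordero-Erausquin (2009). Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geometric and Functional Analysis*.
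- E. Carlen, E. Lieb and M. Loss (2004). A sharp analog of Young's inequality on $S^N$ and related entropy inequalities. *Journal of Geometric Analysis*.
- A. Chernikov and H. Towsner (2025). Higher-arity PAC learning, VC dimension and packing lemma. arXiv preprint.
- L. Coregliano and M. Malliaris (2024). High-arity PAC learning via exchangeability. arXiv preprint.
- *Efficient agnostic learning of DNFs with queries.* arXiv:2612.45248.
- E. Gallmeier and S. Otto (2026). Efficient approximation of structured linear operators using randomized one-sided queries. arXiv:2610.07513.
- P. Gopalan, V. Guruswami and P. Raghavendra (2011). List decoding tensor products and interleaved codes. *SIAM Journal on Computing*.
- S. Goreinov, E. Tyrtyshnikov and N. Zamarashkin (1997). A theory of pseudoskeleton approximations. *Linear Algebra and its Applications*.
- D. Halikias, M. Hochstenbach and A. Townsend (2026). Transpose-free linear algebra. arXiv:2606.01335.
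- D. Haussler (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*.
- C. Musco and I. Ramesh (2026). Nearly instance optimal sparse matrix approximation from matrix-vector products. arXiv:2606.12179.
- H. Ngo, C. Ré and A. Rudra (2013). Skew strikes back: new developments in the theory of join algorithms. *SIGMOD Record*.
- I. Oseledets and E. Tyrtyshnikov (2010). TT-cross approximation for multidimensional arrays. *Linear Algebra and its Applications*.
- G. Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- M. Sion (1958). On general minimax theorems. *Pacific Journal of Mathematics*.
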